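# The Exact Worst-Case Value of Purchase Feedback in Promotion Targeting

Claude

*Autonomous unpublished manuscript*

**Problem Definition:** In the customer trend demand model of Baardman et al. (2020), a purchase makes later purchases by other customers more likely. The model is fitted to a stream of transactions, yet promotions follow a calendar that ignores this stream once the season starts. We ask how much a retailer can gain by reacting to it, and how.

**Academic / Practical Relevance:** The classical sharp adaptivity gaps concern monotone objectives and independent outcomes. Here a promotion can lower profit, and sales arrive in dependent cascades that compete for inventory.

**Methodology:** We use a negative dependence inequality for cascades, a stopping argument, and a hybrid analysis in the style of double greedy.

**Results:** Let all items have regular price $d^0$, promoted price $d<d^0$, and backorder cost $s<d^0$. Allow any business rules under which a period's promotions may be cancelled. The worst-case ratio of the best feedback policy to the best calendar is exactly $2d^0/(2d-s)$ if $d\ge (d^0+s)/2$. It is $4(d^0-d)/(d^0-s)$ if $s\le d\le (d^0+s)/2$, and infinite if $d<s$. For one item whose promotions do not lower demand, with no business rules and $s=0$, a closed-form feedback rule loses at most a fraction $\big(\frac{d^0-d}{d^0+d}\big)^2$ of the optimum. No polynomial-time policy improves this quadratic order unless NP = RP.

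**Managerial Implications:** In that single-item setting with a 20% discount, the best calendar can lose almost 20% of the attainable profit. The feedback rule never loses more than 1.24%.

*Key words:* Retail Operations, Promotion Targeting, Customer Trends, Adaptivity Gap, Approximation Algorithms

## 1. Introduction

A targeted promotion may create a purchase that others will copy. It may also hand a discount to someone who was about to buy anyway. When customers follow one another, the second risk can be read from the transaction log: a customer is about to buy when the people she follows have just bought.

Baardman et al. (2020) estimate who follows whom from such a log and then optimize promotions over the estimated network. Their Dynamic Promotion Targeting Optimization Problem selects a set of customer-item-period triples before the season. Their Adaptive-Greedy algorithm adapts to its own earlier selections, but never to a sale. The log that reveals the network is therefore not used to see where a trend currently is. We determine what this costs in the worst case, and we give a simple way to use the log.

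### 1.1. Contributions

1. *The exact value of feedback.* Theorem 1 gives the worst-case ratio of feedback policies to calendars in terms of the two prices and the backorder cost.
   - (a) *General upper bound.* The bound allows any network, any memory, any inventories, and any cross-item effects, including substitution. Business rules need only allow a period's promotions to be cancelled.
   - (b) *Matching instances.* One item and a network of disjoint paths suffice. Business rules are needed in these instances only when the discount is shallow and backorders are costly.
2. *A feedback rule with second-order loss.* For one item without business rules, where promotions do not lower demand and $d>s$, the Trend-Threshold algorithm is within a factor $1+\kappa$ of the best feedback policy (Theorem 2). Here $\kappa$ is of second order in the discount and the backorder cost.
   - (a) *Extensions.* The guarantee holds against policies with a promotion limit if the rule may use $d^0/(d-s)$ times as many promotions on average. For complementary items without business rules, a variant achieves $1+4\kappa$.
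   - (b) *Optimal order.* For $s=0$ and discounts of at most 50%, a quadratic loss is unavoidable in polynomial time unless NP = RP (Theorem 3).

### 1.2. Literature Review

The guarantees of Baardman et al. (2020) have the form $1-1/e$, less an additive term in general. They compare one calendar with the best calendar and rest on a theorem for monotone objectives. Our benchmark is the best feedback policy, and we do not assume that profit is monotone.

In network pricing, the closest question is that of Arthur et al. (2009). In a recommendation model, they bound the adaptivity gap by an unspecified constant times a complexity parameter of buyer behavior. Hartline et al. (2008) and Fotakis and Siminelakis (2014) obtain constant-factor guarantees by giving the product away to some buyers. Candogan et al. (2012) relate two-price targeting to maximum cut. Ma et al. (2021) compare price calendars with dynamic policies when demand is independent over time, and obtain the ratios $1-1/e$ and $1/2$. We know of no earlier exact gap for discounting under purchase contagion, and no earlier second-order guarantee.

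For monotone submodular functions of independent outcomes, the adaptivity gap is $e/(e-1)$ under a matroid (Asadpour and Nazerzadeh 2016) and 2 under prefix-closed constraints (Bradac et al. 2019). Dependence matters: for influence maximization with full-adoption feedback, de Azevedo and Hennebelle (2026) prove a lower bound of about 2.618. Our Lemmas 1 and 2 show that the constant 2 nevertheless survives for in-stock sales in trend cascades. Theorem 1 determines how this loss combines with the loss from discounts.

We borrow several ideas. Replaying an independent run of an adaptive policy is due to Gupta et al. (2016). Random thinning appears in Hartline et al. (2008) and Feige et al. (2011). Our cascades are the live-edge representation of Kempe et al. (2003), and Lemma 1 is akin to the negative correlation of coalescing random walks (Arratia 1981). The ratio 4 at $d=s$ reflects the fact that directed cuts in acyclic digraphs may contain only about a quarter of the edges (Alon et al. 2007).

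At $d=s=0$, our rule is the randomized double greedy algorithm of Buchbinder et al. (2015) applied to a directed cut in topological order, and we adapt their hybrid argument. Bar-Noy and Lampis (2012) study cuts in that order. Huang et al. (2020) use an adaptive double greedy algorithm for seeding with fixed costs.

## 2. Value of Purchase Feedback

### 2.1. Model Formulation

There are $n$ customers, $m$ items, and $T$ periods. A *node* is a customer-period pair $v=(c,t)$. Given trend probabilities $p_{c'c}\ge0$ and a memory $M$, set $p_{uv}=p_{c'c}$ if $u=(c',t')$ and $t-M\le t'<t$. Set $p_{uv}=0$ otherwise.

At node $v$ the retailer promotes a set $S_v\subseteq[m]=\{1,\dots,m\}$. The base purchase probabilities $q_{vi}(S)\ge0$ are arbitrary, subject to $q_{vi}(S)+\sum_u p_{uv}\le1$. This condition says that the reasons for a purchase are mutually exclusive. Let $y_{vi}$ indicate a purchase of item $i$ at $v$. Given the past and the current promotions, the purchases of a period are independent, with

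$$\mathbb P(y_{vi}=1\mid\text{past})=q_{vi}(S_v)+\sum_u p_{uv}\,y_{ui}.\tag{1}$$

For fixed promotions, taking expectations gives the demand equation of Baardman et al. (2020).

The price $r_{vi}$ is $d$ if $i\in S_v$ and $d^0$ otherwise. Each customer shops at one store. Store $l$ holds $I_{il}$ units of item $i$, faces total demand $D_{il}$, and pays $s$ per backordered unit. We assume $0\le d<d^0$ and $0\le s<d^0$, and write $\Delta=d^0-d$. Expected profit is

$$R=\mathbb E\Big[\sum_{v,i}r_{vi}y_{vi}-s\sum_{i,l}(D_{il}-I_{il})^+\Big].\tag{2}$$

Baardman et al. (2020) charge backorders on expected demand, whereas we charge them on realized demand. For fixed promotions, the two objectives agree when $s=0$ or all inventories are zero.

A *calendar* $\Phi=(S_v)_v$ fixes all promotions. The *business rules* are a nonempty family $\mathcal F$ of calendars that is closed under cancelling all promotions of any one period. Examples are a limit of $L$ promotions, weekly limits, and a common price within each customer segment. A *feedback policy* chooses each period's promotions from past purchases and its own coin flips. Its realized calendar must always lie in $\mathcal F$.

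Let $\mathrm{OPT}^{\rm cal}$ and $\mathrm{OPT}^{\rm fb}$ be the best profits of feasible calendars and of feedback policies.

**DEFINITION 1.** The *value of feedback* $\Gamma(d^0,d,s)$ is the smallest constant such that $\mathrm{OPT}^{\rm fb}\le\Gamma\cdot\mathrm{OPT}^{\rm cal}$ on every instance with these three parameters. It is infinite if no such constant exists.

### 2.2. Worst-Case Ratio

**THEOREM 1.** *The value of feedback is*

$$\Gamma(d^0,d,s)=\begin{cases}\dfrac{2d^0}{2d-s}&\text{if } d\ge\dfrac{d^0+s}{2},\\[2mm] \dfrac{4(d^0-d)}{d^0-s}&\text{if } s\le d\le\dfrac{d^0+s}{2},\\[2mm] \infty&\text{if } d<s.\end{cases}$$

*Each value is approached with one item, $M=1$, and a network of disjoint paths.*

The proof is in Appendix A. In the first regime, the worst instances let a feedback policy sell nearly every unit from stock at price $d^0$. A calendar discounts these units and backorders half of them, which leaves $d-s/2$ per unit. In the second regime, discounts are so costly that a calendar should cancel some of its promotions. The ratio reaches 4 at $d=s$ and becomes infinite once a promoted backorder loses money.

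**2.2.1. Instances without Business Rules.** Much of the gap is present even when promotions are unrestricted.

**PROPOSITION 1.** *With one item whose promotions do not lower demand, $M=1$, a path network, and no business rules, the ratio $\mathrm{OPT}^{\rm fb}/\mathrm{OPT}^{\rm cal}$ can exceed any number below $(d^0-s)/(d-s)$ in the first regime, and any number below $\Gamma$ in the other two.*

Theorem 1 is therefore exact for the promotion limit of Baardman et al. (2020) alone whenever $s=0$ or $d\le(d^0+s)/2$. In the remaining case, we place the worst ratio under that particular rule between $(d^0-s)/(d-s)$ and $\Gamma$.

## 3. Promotion Targeting with Feedback

### 3.1. Problem Description

We now seek a policy that collects the gain. Consider one item and no business rules. Let $q_v$ be the base probability at the regular price, and let $\delta_v\ge0$ be the increase caused by a promotion. Define

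$$V_v=\sum_w p_{vw}(1+V_w),\qquad x_v=q_v+\sum_u p_{uv}y_u .$$

The quantity $V_v$ is the expected number of later purchases caused by a purchase at $v$. It is computed backward in time before the season. The quantity $x_v$ is the probability that $v$ buys without a promotion, and is read from the log.

A promotion at $v$ gives away $\Delta x_v$ in expectation. Its benefit depends on future prices and stock, but lies between

$$\underline B_v=(d-s)\,\delta_v(1+V_v)\quad\text{and}\quad\overline B_v=\delta_v(d+d^0V_v).$$

### 3.2. Trend-Threshold Algorithm

The algorithm hedges uniformly over this interval. It has an optional fee $\mu\ge0$ that rations promotions.

**ALGORITHM 1. (Trend-Threshold)**

1. Compute every $V_v$.
2. In each period, for each node $v$ of that period:
   - (a) Compute $x_v$, and draw $\zeta_v$ independently and uniformly from $[\underline B_v,\overline B_v]$.
   - (b) Promote if $\Delta x_v+\mu<\zeta_v$. Break ties with a coin of any fixed bias.

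The number of operations is linear in the size of the network on nodes. For $d>s$, put

$$\kappa=\frac{\Delta(\Delta+s)}{4(d-s)(d^0-s)}.$$

**THEOREM 2.** *Consider one item with all $\delta_v\ge0$ and no business rules. Let $R$ be the profit of Algorithm 1.*

*(a) If $d>s$ and $\mu=0$, then $\mathrm{OPT}^{\rm fb}\le(1+\kappa)R$. For $s=0$ this reads*

$$R\ge\Big(1-\Big(\frac{d^0-d}{d^0+d}\Big)^2\Big)\mathrm{OPT}^{\rm fb}.$$

*(b) If $s=0$, $d\le d^0/3$ and $\mu=0$, then $R\ge\frac{d^0}{2\Delta}\mathrm{OPT}^{\rm fb}$.*

*(c) If $d>s$, then for every $L\ge 0$ there are a fee and a tie-breaking bias with the following property. The algorithm uses at most $Ld^0/(d-s)$ promotions in expectation, and $R(\pi)\le(1+\kappa)R$ for every feedback policy $\pi$ that uses at most $L$ in expectation.*

Appendix B.1 contains the proof. To see why the loss is quadratic, take $d^0=1$ and $s=0$. The benefit of a promotion is known up to a relative error of order $\Delta$. The decision is in doubt only when that benefit is close to $\Delta x_v$. A mistake thus costs order $\Delta^2x_v$ at a node that earns order $x_v$.

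**Table 1** Share of $\mathrm{OPT}^{\rm fb}$ for one item with $\delta_v\ge 0$, no business rules and $s=0$

| Discount | Best calendar (exact worst case) | Trend-Threshold (guarantee) |
|---|---|---|
| 10% | 90% | 99.72% |
| 20% | 80% | 98.76% |
| 30% | 70% | 96.88% |
| 50% | 50% | 88.88% |
| 100% | 25% | 50% |

More computation cannot improve the order of the loss. Appendix C proves the following.

**THEOREM 3.** *There is an absolute constant $c>0$ with the following property. Fix rational prices with $d^0/2\le d<d^0$, and let $s=0$. Unless NP = RP, no randomized polynomial-time feedback policy earns at least $(1-c(\Delta/d^0)^2)\,\mathrm{OPT}^{\rm fb}$ on all single-item instances with $\delta_v\ge0$ and no business rules.*

**3.2.1. Complementary Items.** Suppose that $q_{vi}(S)\le q_{vi}([m])$ for all $v$, $i$ and $S$, as holds for complementary items. Compared with promoting everything at $v$, the set $S$ saves discounts $G_v(S)$ and forgoes units $F_v(S)$, where

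$$G_v(S)=\Delta\sum_{i\notin S}\Big(q_{vi}(S)+\sum_up_{uv}y_{ui}\Big),\qquad F_v(S)=(1+V_v)\sum_i\big(q_{vi}([m])-q_{vi}(S)\big).$$

**PROPOSITION 2.** *Under this assumption, with $d>s$ and no business rules, the policy that maximizes $G_v(S)-(d-s)F_v(S)$ at every node earns at least $\mathrm{OPT}^{\rm fb}/(1+4\kappa)$.*

No submodularity is needed. The policy compares $2^m$ sets per node. The proof is in Appendix B.2.

## 4. Insights and Discussion

An estimated trend network has two uses. It identifies influential customers, through $V_v$. Combined with recent transactions, it also identifies customers who need no discount this week, through $x_v$. A calendar can use only the average of $x_v$. In the setting of Table 1, that restriction can cost a first-order share of profit, while replacing exact optimization by a threshold costs only a second-order share.

These are worst-case statements for a known model, and we have not tested them on retail data. The extreme instances have rare purchases and long cascades. Feedback should matter less when each customer follows many others and $x_v$ is predictable. We leave open the best constant in Theorem 3, and the exact ratio under a promotion limit alone when $s>0$ and $d>(d^0+s)/2$.

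## Appendix A: Proofs of Section 2

Throughout the appendices, let $a=d-s$, $g=d^0-s$ and $\beta=\Delta/g$. The three regimes are $\beta\le1/2$, $1/2\le\beta\le1$ and $\beta>1$. We rewrite (2) as

$$R=\mathbb E\sum_{v,i}(r_{vi}-s)y_{vi}+sZ,\qquad Z=\mathbb E\sum_{i,l}\min(D_{il},I_{il}),\tag{3}$$

and call the first term the *net revenue*.

### A.1. Cascades and Two Lemmas

Draw independent uniform variables $\xi_{vi}\in[0,1]$. For each $v$, reserve disjoint intervals of lengths $p_{uv}$ at the top of $[0,1]$. For item $i$, node $v$ *follows* $u$ if $\xi_{vi}$ lies in the interval of $u$. It is a *root* if $\xi_{vi}<q_{vi}(S_v)$. These events are disjoint. Letting $v$ buy exactly when it is a root or follows a buyer reproduces (1).

The *cascade* $\mathcal C_{vi}$ consists of $v$ and all nodes that follow it, directly or indirectly. It depends only on the variables $\xi$ of later periods, and not on promotions. Its expected size is $1+V_v$, with $V_v$ as in Section 3.1. The buyers of item $i$ are the disjoint union of the cascades of its roots.

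Fix an item and a store with inventory $I>0$, and drop their indices. Let $m_v$ count the nodes of $\mathcal C_v$ at this store. Set

$$X_v=\mathbf 1\{v\text{ is a root}\}\min(m_v/I,1),\qquad\lambda_v=q_v(S_v)\,\mathbb E\min(m_v/I,1),\qquad\Lambda(\Phi)=\sum_v\lambda_v.$$

Then $\min(D/I,1)=\min(\sum_vX_v,1)$. We order the nodes by period, breaking ties arbitrarily.

**LEMMA 1.** *Under a calendar $\Phi$, $\mathbb E\min(D/I,1)\ge1-e^{-\Lambda(\Phi)}$.*

*Proof.* Reveal the variables $\xi_w$ in order, and let $\hat X_v$ be the current conditional expectation of $X_v$. We claim that $\prod_v(1-\hat X_v)$ is a supermartingale.

Consider the step that reveals $\xi_w$. For later nodes and for earlier non-roots, $\hat X_v$ does not change. For an earlier root $v$, the new $\hat X_v$ is a nondecreasing function of the revealed part of $\mathcal C_v$. That part gains $w$ on the event $E_v$ that $w$ follows one of its members, and is otherwise unchanged. Finally, the new $\hat X_w$ is zero except on the event $E_w$ that $w$ is a root.

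These events are disjoint. Given the earlier variables, the new factors thus have the form $b_v(1-\gamma_v\mathbf 1_{E_v})$, with constants $b_v\ge0$ and $\gamma_v\in[0,1]$. The conditional expectation of their product is

$$\Big(\prod_vb_v\Big)\Big(1-\sum_v\gamma_v\mathbb P(E_v)\Big)\le\prod_vb_v\big(1-\gamma_v\mathbb P(E_v)\big).$$

The right side is the product before the step, which proves the claim. Hence $\mathbb E\prod_v(1-X_v)\le\prod_v(1-\lambda_v)\le e^{-\Lambda}$. To finish, note that $1-\min(\sum_vX_v,1)\le\prod_v(1-X_v)$. $\square$

**LEMMA 2.** *Under a feedback policy with realized calendar $\Phi$, $\mathbb E\min(D/I,1)\le2\,\mathbb E[1-e^{-\Lambda(\Phi)}]$.*

*Proof.* Let $\Lambda_v$ be the sum of $\lambda_u$ over nodes up to and including $v$. Once the promotions of the period of $v$ are chosen, $\Lambda_v$ is known and $X_v$ has conditional mean $\lambda_v$. For every $z>0$,

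$$\min(D/I,1)\le\mathbf 1\{\Lambda>z\}+\sum_vX_v\mathbf 1\{\Lambda_v\le z\}.$$

The right side has expectation at most $\mathbb P(\Lambda>z)+\mathbb E\min(\Lambda,z)$. Integrated against $e^{-z}dz$ on $(0,\infty)$, each of these two terms gives $\mathbb E[1-e^{-\Lambda}]$. $\square$

### A.2. Proof of the Upper Bound in Theorem 1

Let $d\ge s$, so that every unit has nonnegative net revenue. Fix a feedback policy $\pi$ with in-stock sales $Z$. Simulate it to obtain a calendar $\Phi$. Keep each period's promotions independently with probability $\alpha$, and call the result $\Psi\in\mathcal F$. We evaluate $\Psi$ on fresh randomness.

**Step 1. In-stock sales.** For each item and store, the kept periods contribute to $\Lambda(\Psi)$ an amount in $[0,\Lambda(\Phi)]$ with conditional mean $\alpha\Lambda(\Phi)$. The other periods contribute a nonnegative amount. By concavity,

$$\mathbb E[1-e^{-\Lambda(\Psi)}\mid\Phi]\ge\alpha(1-e^{-\Lambda(\Phi)}).$$

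By Lemmas 1 and 2, the expected in-stock sales of $\Psi$ are at least $\alpha Z/2$.

**Step 2. The case $\beta\le1/2$.** Take $\alpha=1$. Both $\pi$ and $\Psi$ sell $U=\mathbb E\sum_{v,i}q_{vi}(S_v)(1+V_v)\ge Z$ units in expectation. By (3),

$$R(\pi)\le d^0Z+g(U-Z),\qquad\mathbb ER(\Psi)\ge(d-s/2)Z+a(U-Z).$$

Since $a/g\ge1/2$, we have $a/g\ge(a+s/2)/(g+s)=(d-s/2)/d^0$. Thus $\mathbb ER(\Psi)\ge\frac{2d-s}{2d^0}R(\pi)$.

**Step 3. The case $1/2\le\beta\le1$.** Under $\pi$, let $A=\mathbb E\sum q_{vi}(S_v)(r_{vi}-s)$ be the net revenue from roots. Let $B=\mathbb E\sum q_{vi}(S_v)V_v$ be the expected number of other purchases. Then $R(\pi)\le A+gB+sZ$.

Under $\Psi$, count only cascades rooted in kept periods. A follower lies in a later period than its root, and that period is kept independently. Its expected net price is therefore at least $g-\alpha\Delta$. Hence

$$\mathbb ER(\Psi)\ge\alpha A+\alpha(1-\alpha\beta)gB+\alpha sZ/2.$$

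With $\alpha=1/(2\beta)$, this is at least $R(\pi)/(4\beta)$. In both cases, some realization of $\Psi$ does at least as well as the mean. $\square$

### A.3. Proof of Proposition 1

A *chain* has customers $j=k,\dots,1$ and memory $M=1$. Customer $j<k$ follows customer $j+1$ with probability $p$. Customer $j$ is *active* in period $k-j+1$. Her base probability is $\epsilon\sigma_j$ when she is active and promoted, and zero otherwise. Only active nodes can buy. The *stopping policy* promotes each active node until the first purchase occurs. Inventories are zero in this proof, so profit equals net revenue.

**Step 1. The case $d\ge s$.** Take $p=1-\epsilon$ and $\sigma_j=1/(j(j+1))$. Write $H_k=\sum_{j\le k}1/j$, so that $\sum_j\sigma_j<1$ and $H_k-1\le\sum_jj\sigma_j\le H_k$. Let $h=\max_{0\le\alpha\le1}\alpha(1-\beta\alpha)$.

For a calendar, let $\gamma_j\in\{0,1\}$ indicate a promotion at the active node of $j$. Put $U_j=\sum_{j'\ge j}\sigma_{j'}\gamma_{j'}\le1/j$, with $U_{k+1}=0$. Customer $j$ buys with probability at most $\epsilon U_j$. Since $\gamma_j=j(j+1)(U_j-U_{j+1})$,

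$$\sum_j\gamma_jU_j\ge\sum_j\frac{j(j+1)}2(U_j^2-U_{j+1}^2)=\sum_jjU_j^2.$$

The calendar's net revenue is therefore at most

$$g\epsilon\sum_j(1-\beta\gamma_j)U_j\le g\epsilon\sum_j\frac1j\,(jU_j)(1-\beta jU_j)\le g\epsilon hH_k.\tag{4}$$

Under the stopping policy, the first purchase is at $j$ with probability between $(1-\epsilon)\epsilon\sigma_j$ and $\epsilon\sigma_j$. With probability $(1-\epsilon)^{j-1}$, it leads to $j-1$ purchases at the regular price. The expected number of regular-price purchases is thus at least

$$\epsilon(1-\epsilon)^k(H_k-2).\tag{5}$$

With $\epsilon=k^{-2}$ and $k\to\infty$, the ratio is at least $(1-o(1))/h$. Finally, $1/h$ equals $g/a$ in the first regime and $4\beta$ in the second.

**Step 2. The case $d<s$.** Take $\sigma_j=1$ and $\epsilon\le1-p$. Since $a<0<g$, the increasing function $\eta=a+gp/(1-p)$ has a zero at some $p_0\in(0,1)$. Given an integer $K$, choose $p$ slightly above $p_0$, so that $0<\eta\le\Delta p^K$.

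In a calendar, a promotion at $j$ contributes $\epsilon[a+\sum_{e=1}^{j-1}p^e(g-\Delta\gamma_{j-e})]$. This is at most $\epsilon\eta$. It is nonpositive if another promotion occurs within the next $K$ positions. Every calendar therefore earns at most $\epsilon\eta(k/K+1)$.

As $\epsilon\to0$, the stopping policy's profit divided by $\epsilon$ tends to

$$\sum_j\Big[a+g\sum_{e=1}^{j-1}p^e\Big]\ge k\eta-\frac{g}{(1-p)^2}.$$

Letting $k\to\infty$ gives ratios of at least $K-o(1)$, and $K$ is arbitrary. $\square$

### A.4. Proof of the Lower Bound in Theorem 1

By Proposition 1, only the case $\beta\le1/2$ remains. Here $gh=a$. We use the chains of Step 1 above, with $\epsilon=k^{-2}$ and $K=k^2$. Asymptotic notation refers to $k\to\infty$.

**Step 1. One region.** A region has stores $1,\dots,K+k-1$, each holding one unit, and chains $1,\dots,K$. Customer $j$ of chain $f$ shops at store $f+j-1$. Time is divided into blocks of $k$ periods, and the activity pattern of each chain repeats in every block. No cascade of purchases crosses a block boundary.

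The policy $\pi$ starts with $f=1$. While $f\le K$, it makes one *attempt* per block, in which it runs the stopping policy on chain $f$. If the first purchase is at $j$, the attempt *reaches* stores $f,\dots,f+j-1$, and $f$ increases by $j$. No store sells twice. Take enough blocks that $f>K$ at the end with probability at least $1-\epsilon$.

The expected advance of $f$ in an attempt lies between $(1-\epsilon)\epsilon(H_k-1)$ and $\epsilon H_k$. The expected total advance lies between $(1-\epsilon)K$ and $K+k$. So the expected number of attempts is $(1+o(1))K/(\epsilon H_k)$, and (5) gives

$$R(\pi)\ge(1-o(1))\,d^0K.\tag{6}$$

**Step 2. Parts of a realized calendar.** Let $\Phi$ be the realized calendar of $\pi$, and set $\bar R(\Phi)=\max_{\Psi\subseteq\Phi}R(\Psi)$. By (4), the net revenue of any $\Psi\subseteq\Phi$ is at most $a\epsilon H_k$ per attempt in $\Phi$. This bound has expectation $(1+o(1))aK$.

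Fix a store. Let $\rho_b\le\epsilon$ be the conditional probability, given the past, that $\pi$ reaches it in block $b$. A sale at this store requires a root at or above its position in the chain used. Under full promotion of that chain, such a root appears with probability exactly $\rho_b$. Thus, under any $\Psi\subseteq\Phi$, the store has a sale in block $b$ with probability at most $\rho_b$, independently across blocks.

Put $P_b=\prod_{b'\le b}(1-\rho_{b'})$, and let $P$ be the full product. The store's expected in-stock sales under $\Psi$ are at most $1-P$. Let

$$\omega=\mathbb E[1-P]=\mathbb E\sum_b\rho_bP_{b-1}.$$

If $\pi$ reaches the store in block $b$, all later $\rho_{b'}$ vanish and $P=P_b$. These events are disjoint, and $P_b$ is known at the start of block $b$. Hence

$$1-\omega=\mathbb EP\ge\mathbb E\sum_b\rho_bP_b\ge(1-\epsilon)\omega.$$

So $\omega\le1/(2-\epsilon)$. Summing over stores in (3) gives

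$$\mathbb E\bar R(\Phi)\le(1+o(1))(d-s/2)K.\tag{7}$$

**Step 3. The business rules.** Take $J$ independent regions and $\eta>0$. Call a $J$-tuple of regional calendars *typical* if its empirical distribution is within total variation distance $\eta$ of the law of $\Phi$. Let $\mathcal F$ consist of all subsets of typical tuples. For large $J$ this family is nonempty, and it is closed under deleting promotions.

Every feasible calendar earns at most $\mathbb E\bar R(\Phi)+C\eta$ per region on average, where $C$ depends only on the region. Now run $\pi$ in all regions, and cease promoting if the next period's promotions would leave $\mathcal F$. By the law of large numbers, this interruption has probability tending to zero as $J\to\infty$. Profit per region is bounded, so its expectation tends to $R(\pi)$.

Let $J\to\infty$, then $\eta\to0$, then $k\to\infty$. By (6) and (7), $\Gamma\ge d^0/(d-s/2)$. $\square$

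## Appendix B: Proofs of Section 3

### B.1. Proof of Theorem 2

**Step 1. Hybrids.** Run the algorithm and a feedback policy $\pi$ on the same variables $\xi$, each seeing its own purchases. Record both sets of decisions. The $j$th *hybrid* uses the algorithm's decisions at the first $j$ nodes and the recorded decisions of $\pi$ at the others. We evaluate a hybrid by its profit less $\mu$ per promotion.

Consecutive hybrids differ at most at one node $v$. Condition on the variables $\xi$ of earlier periods, on the coins of $\pi$, and on the algorithm's coins at earlier nodes. This fixes the decision of $\pi$ at $v$. It also fixes $x_v$, which in both hybrids is the value the algorithm sees. The variable $\xi_v$, the cascade $\mathcal C_v$, and the algorithm's coins at $v$ remain independent, with their original laws.

Promoting $v$ costs $\mu$, plus $\Delta$ if $v$ would buy anyway. The expected cost is $C=\Delta x_v+\mu$. With probability $\delta_v$, the promotion adds the cascade $\mathcal C_v$. Whatever the other decisions are, this cascade adds profit between $a|\mathcal C_v|$ and $d+d^0(|\mathcal C_v|-1)$. These bounds hold on every sample path, so the expected benefit lies in $[\underline B_v,\overline B_v]$, even given the algorithm's coins at $v$.

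Let $z=z_v$ be the conditional probability that the algorithm does not promote. Switching from the decision of $\pi$ to that of the algorithm loses at most $z(\overline B_v-C)$ if $\pi$ promotes, and at most $(1-z)(C-\underline B_v)$ otherwise.

Call $v$ *doubtful* if $\underline B_v<C<\overline B_v$. In that case $C=\underline B_v+z(\overline B_v-\underline B_v)$, and both bounds equal

$$\ell_v=(\overline B_v-\underline B_v)\,z(1-z).$$

Otherwise both bounds are nonpositive, and we set $\ell_v=0$. Let $L_\pi$ and $L_{\rm alg}$ be the expected numbers of promotions. Summing over the hybrids gives

$$R(\pi)-\mu L_\pi\le R-\mu L_{\rm alg}+\mathbb E\sum_v\ell_v.\tag{8}$$

**Step 2. Parts (a) and (c).** At a doubtful node, $a\overline B_v\le d^0\underline B_v$ and $d^0-a=\Delta+s$ imply

$$(\Delta+s)\,C\ge(\overline B_v-\underline B_v)\big(a(1-z)+d^0z\big).$$

Therefore

$$\ell_v\le(\Delta x_v+\mu)\frac{(\Delta+s)z(1-z)}{a(1-z)+d^0z}\le\kappa\,x_v\big(a(1-z)+gz\big)+\mu(1-z)\frac{\Delta+s}{d^0}.$$

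The second inequality uses $d^0\ge g$ and $(a(1-z)+gz)^2\ge4agz(1-z)$. The final bound is nonnegative, so it also holds at nodes that are not doubtful.

The algorithm's conditional net revenue at $v$ is at least $x_v(a(1-z)+gz)$. By (3), its total net revenue is at most $R$. Hence (8) yields

$$R(\pi)\le(1+\kappa)R+\mu\Big(L_\pi-\frac a{d^0}L_{\rm alg}\Big).\tag{9}$$

Taking $\mu=0$ proves (a). It also proves (c) if $L_{\rm alg}\le Ld^0/a$ when $\mu=0$ and ties are not promoted.

Otherwise, increase $\mu$. The quantity $L_{\rm alg}$ vanishes for large $\mu$. It is continuous in $\mu$, except at finitely many values where ties have positive probability. At each such value, varying the bias interpolates continuously between the one-sided limits. Some fee and bias thus give $L_{\rm alg}=Ld^0/a$, and (9) proves (c).

**Step 3. Part (b).** Normalize $d^0=1$. Put $o_v=\delta_vV_v$ and $\tau=\frac{1-3d}{2(1-2d)}\in[0,\frac12]$. Counting the purchases of followers in two ways gives

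$$\mathbb E\sum_v(1-z_v)o_v\le\mathbb E\sum_v(x_v-q_v)\le\mathbb E\sum_vx_v.$$

Drop the index $v$, and let $r=d+\Delta z$ be the expected price. The conditional revenue at the node is $rx+(1-z)d\delta$. So the quantities

$$G=rx+(1-z)d\delta+\tau\big((1-z)o-x\big)$$

have expected sum at most $R$. By (8), it suffices to prove $\ell\le(1-2d)G$, since then $R(\pi)\le(2-2d)R$.

At a doubtful node, $\Delta x=d\delta+ro$. Substituting gives

$$\Delta G=(1-\tau)d\delta+o\big(r^2+\tau(1-2r)\big),\qquad\Delta\ell=o(r-d)(1-r).$$

The claim follows from the identity

$$(1-2d)\big(r^2+\tau(1-2r)\big)-(r-d)(1-r)=2\Delta\big(r-\tfrac12\big)^2.$$

At other nodes we need $G\ge0$. For $z=1$ we have $G=(1-\tau)x$. For $z=0$ we have $\Delta x\le d\delta+do$. Since $\tau\le\Delta$ and $d\le\Delta$, this gives $\tau x\le d\delta+\tau o$, and so $G\ge0$. At a tie both arguments apply, and $G$ is affine in $z$. $\square$

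### B.2. Proof of Proposition 2

Use the same hybrids with no fee. Replacing $[m]$ by $S$ at $v$ saves $G_v(S)$ in expectation and removes $F_v(S)$ units in expectation. On every sample path, each removed unit is worth between $a$ and $d^0$. Suppose the competing policy chooses $S^*$ and ours chooses $S$. The loss from switching is at most

$$\big[G_v(S^*)-aF_v(S^*)\big]-\big[G_v(S)-d^0F_v(S)\big]\le(\Delta+s)F_v(S)\le\frac{\Delta+s}{a}\,G_v(S).$$

The first inequality compares $S$ with $S^*$. The second compares $S$ with $[m]$, whose score is zero. Our net revenue at $v$ is at least $gG_v(S)/\Delta$, so the loss is at most $4\kappa$ times that net revenue. Summing over nodes completes the proof. $\square$

## Appendix C: Hardness of Promotion Targeting with Feedback

We prove Theorem 3 from the following result. For some $\eta>0$, it is NP-hard to approximate maximum independent set within a factor $1-\eta$ in graphs of maximum degree 3 (Alimonti and Kann 2000). Fix a positive rational $p\le\min(1/100,\eta/1376)$, and set $c=p^2$. Normalize $d^0=1$. Let $\delta=\Delta/4\le1/8$ and $N=\lceil(\delta p^2)^{-2}\rceil$.

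**Step 1. The instance.** Take such a graph with $\nu$ vertices and independence number $\iota\ge\nu/4$. Greedily find a proper coloring $t(j)\in\{1,2,3,4\}$. Let $T=4$ and $M=3$. Replace each vertex by a group of $N$ customers, with trend probability $p/N$ between members of adjacent groups. The total trend probability into or out of any node is at most $9p$.

Group $j$ has zero base probability outside period $t(j)$. In that period, its base probability is $q_j$ without a promotion and $q_j+\delta$ with one. Let $W_j\in[1,2]$ be the expected cascade size of its members in that period.

Consider time-increasing paths of group-period pairs along edges of the graph, with weight $p$ per step. Let $K_{j'j}$ be the total weight of paths with at least one step from $(j',t(j'))$ to $(j,t(j))$. Then:

- $K_{j'j}=0$ unless $t(j')<t(j)$;
- $K_{j'j}\ge p$ if $j'$ and $j$ are adjacent and $t(j')<t(j)$;
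- $\sum_{j'}K_{j'j}\le18p$, and non-neighbors of $j$ contribute at most $162p^2$ to this sum.

Define, in order of color,

$$q_j=W_j/4-\delta(1+p)-\sum_{j'}K_{j'j}q_{j'}.$$

By induction $0\le q_j\le1/2$, because $1/4-1.01/8-0.09>0$. Also $q_j+\delta+9p\le1$, so the instance is valid.

**Step 2. The profit of a policy.** Promotions to group $j$ outside period $t(j)$ do not affect demand and only lower revenue. We may therefore assume there are none. Let $f_j$ be the random fraction of group $j$ that is promoted.

The fraction of a group that buys in a period differs from its conditional mean by at most $N^{-1/2}$ in expected absolute value. Unroll (1) and use $\sum_{e\ge1}(9p)^e\le1$. The trend term of group $j$ in period $t(j)$ then equals

$$X_j=\sum_{j'}K_{j'j}(q_{j'}+\delta f_{j'})+e_j,\qquad\mathbb E|e_j|\le N^{-1/2}.$$

Profit is the number of units sold, less $\Delta$ per promoted purchase. With $R_0=\sum_jq_jW_j$ and $\theta=\Delta\delta p$, this gives

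$$\frac RN=R_0+\mathbb E\sum_jf_j\big[\delta W_j-\Delta(q_j+\delta+X_j)\big]=R_0+\theta\,\mathbb E\Big[\sum_jf_j-\frac1p\sum_{j',j}K_{j'j}f_{j'}f_j\Big]+e,$$

where $|e|\le\Delta\nu N^{-1/2}\le\theta p\nu$. Let $Q(f)=\sum_jf_j-\sum_{\{j,j'\}\text{ an edge}}f_jf_{j'}$. Every policy satisfies

$$R/N\le R_0+\theta\big(\mathbb EQ(f)+p\nu\big).$$

Promoting the groups of a maximum independent set shows that

$$\mathrm{OPT}^{\rm fb}/N\ge R_0+\theta(\iota-163p\nu).$$

Counting units shows that $\mathrm{OPT}^{\rm fb}/N\le2\nu$.

**Step 3. Recovering an independent set.** Suppose a polynomial-time policy earns at least $(1-c\Delta^2)\mathrm{OPT}^{\rm fb}$. Its loss divided by $N$ is at most $2p^2\Delta^2\nu=8\theta p\nu$. Hence

$$\mathbb EQ(f)\ge\iota-172p\nu\ge(1-688p)\iota.$$

Since $Q$ is affine in each coordinate, we can round $f$ to a binary vector without lowering $Q$. Deleting one endpoint of each spanned edge then leaves an independent set of size at least $Q(f)$. In particular, $Q(f)\le\iota$.

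By Markov's inequality, one simulation of the policy gives $Q(f)\ge(1-1376p)\iota\ge(1-\eta)\iota$ with probability at least $1/2$. Repeating the simulation yields a randomized polynomial-time $(1-\eta)$-approximation. Thus NP $\subseteq$ BPP, which implies NP = RP. $\square$
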